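\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}

\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\title{Calmness modulus of linear semi-infinite programs\\ without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the calmness modulus of the argmin mapping of canonically perturbed linear semi-infinite programs that need not satisfy the Slater condition. C\'anovas, Kruger, L\'opez, Parra and Th\'era bounded this modulus from below by a supremum over KKT index sets, assuming both a Slater point and a unique solution. We enlarge their family to one of \emph{limiting} KKT sets. The resulting bound holds for every solvable program and is exact under either of the two assumptions. More generally, it is exact and point-based whenever the optimal set is polyhedral near the reference solution, and it is exact for all linear matrix inequalities. No weaker assumption on the local shape of the optimal set suffices. We also prove that calmness of the argmin mapping by itself forces the existence of KKT multipliers. Finally, perturbations of the objective never affect the modulus in dimension at most two, whereas they can increase it in dimension three and destroy calmness in dimension four.
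\end{abstract}

\section{Introduction}

Consider the family of linear programs
\begin{equation}\label{P}
\begin{array}{rll}
P(c,b): & \text{minimize} & c'x\\
& \text{subject to} & a_t'x\le b_t,\quad t\in T,
\end{array}
\end{equation}
in the variable $x\in\R^p$. Here $T$ is a compact Hausdorff space, the continuous map $t\mapsto a_t\in\R^p$ is fixed, and $(c,b)\in\R^p\times C(T,\R)$ is the parameter. We fix any norm $\|\cdot\|$ on $\R^p$, with distance $d$, dual norm $\|\cdot\|_*$ and dual distance $d_*$. Perturbations are measured by $\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}$. The \emph{argmin mapping} $\cS$ sends $(c,b)$ to the optimal set of $P(c,b)$, and $\cS_c:=\cS(c,\cdot)$.

\begin{defi}
A set-valued mapping $\Phi$ between metric spaces is \emph{calm} at a point $(\bar y,\bar x)$ of its graph if, for some $\kappa\ge0$, one has $d(x,\Phi(\bar y))\le\kappa\,d(y,\bar y)$ for all $(y,x)$ in the graph near $(\bar y,\bar x)$. The infimum of such $\kappa$ is the \emph{calmness modulus} $\clm\Phi(\bar y,\bar x)$. It is $+\infty$ when $\Phi$ is not calm.
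\end{defi}

We use the conventions $0/0=0$ and $\alpha/0=+\infty$ for $\alpha>0$, and an upper limit over an empty set is $0$. By the equivalence of calmness with metric subregularity of the inverse \cite[Section 3H]{DR},
\begin{equation}\label{subreg}
\clm\Phi(\bar y,\bar x)=\limsup_{x\to\bar x}\frac{d(x,\Phi(\bar y))}{d(\bar y,\Phi^{-1}(x))}.
\end{equation}

Our starting point is the paper of C\'anovas, Kruger, L\'opez, Parra and Th\'era \cite{CKLPT}. Under the Slater condition and uniqueness of the nominal solution, it gives a lower bound on the calmness modulus of $\cS$ in terms of Karush--Kuhn--Tucker (KKT) index sets, and shows that the bound is exact for finite $T$. Its authors ask for an exact formula for infinite $T$. Alongside an example satisfying both assumptions, they also conjecture that perturbations of $c$ do not affect the modulus. C\'anovas, Henrion, L\'opez and Parra \cite{CHLP} later removed uniqueness by using minimal KKT sets, again obtaining an equality for finite $T$ and a lower bound for infinite $T$. For subsequent developments in the finite case see \cite{CCGP}. The calmness property itself was characterized under the Slater condition in \cite{CHPT}, and nonlinear and H\"older versions are studied in \cite{KK,KLYZ1,KLYZ2}.

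The Slater condition plays no role in the formula for finite $T$. The aim of this paper is to find out what happens without it when $T$ is infinite. Optimality may then be certified only by unbounded sequences of multipliers, carried by constraints that are not active. This changes the answer: the bound of \cite{CKLPT} can be finite for a program with a strongly unique minimizer whose argmin mapping is not calm (Example~\ref{ex1}). We therefore introduce limiting KKT sets and prove the following.
\begin{itemize}
\item The formula of \cite{CKLPT}, taken over limiting KKT sets, gives the exact modulus of every program with a unique solution. A point-based formula holds whenever the optimal set is locally polyhedral (Theorem~\ref{main}).
\item Calmness implies the KKT conditions and an error bound for the optimal set, with no assumption on the program (Theorem~\ref{kkt}).
\item Local polyhedrality is exactly the property of the optimal set that guarantees the formula (Theorem~\ref{sharp}). The conjectured negligibility of $c$ holds for all programs in $\R^p$ if and only if $p\le2$.
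\end{itemize}

Section 2 fixes the notation and states the earlier results we use or extend. Section 3 introduces limiting KKT sets and the lower bound, whose exactness is the subject of Section 4. Section 5 deals with the existence of multipliers. Section 6 contains the sharpness theorem and two examples, and Section 7 sums up.

\section{Preliminaries}

The symbols $\co$, $\cone$, $\spn$ and $\cl$ denote the convex hull, convex conical hull, linear span and closure, with $\cone\emptyset=\{0\}$. For $E\subset T$ we put $a(E):=\{a_t: t\in E\}$.

Throughout, $(\bar c,\bar b)$ and $\bar x\in\bar S:=\cS(\bar c,\bar b)$ are fixed. Calmness always refers to these data, and we abbreviate
\[
\clm\cS:=\clm\cS((\bar c,\bar b),\bar x),\qquad \clm\cS_{\bar c}:=\clm\cS_{\bar c}(\bar b,\bar x).
\]
Clearly $\clm\cS_{\bar c}\le\clm\cS$. Let $g_t(x):=a_t'x-\bar b_t$ and
\[
\bar T:=\{t: g_t(\bar x)=0\},\qquad T_*:=\{t: g_t=0\text{ on }\bar S\},\qquad K:=\cone a(\bar T).
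\]
The \emph{Slater condition} asks for a point at which all $g_t$ are negative. The \emph{KKT condition} is $-\bar c\in K$. For finite $D\subset T$ define
\[
f_D(x):=\max\{0;\ g_t(x),\ t\in T;\ -g_t(x),\ t\in D\}.
\]
These are the functions of \cite{CKLPT}, with a zero added to cover $D=\emptyset$. The family of \emph{KKT sets} is
\[
\cK:=\{D\subset\bar T: |D|\le p,\ -\bar c\in\cone a(D)\},
\]
and $\cM$ denotes the family of its minimal members.

\begin{theo}[{\cite[Theorem 6 and Corollary 8]{CKLPT}}]\label{old}
If $\bar S=\{\bar x\}$ and the Slater condition holds, then
\begin{equation}\label{oldbound}
\clm\cS\ge\clm\cS_{\bar c}\ge\sup_{D\in\cK}\ \limsup_{x\to\bar x,\ f_D(x)>0}\frac1{d_*(0,\partial f_D(x))}.
\end{equation}
If $\bar S=\{\bar x\}$ and $T$ is finite, the three quantities are equal.
\end{theo}

In \cite{CHLP}, uniqueness is dropped from both assertions by replacing $\cK$ with $\cM$. Next, let
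\[
\bar f(x):=\max\{0;\ \bar c'(x-\bar x);\ g_t(x),\ t\in T\}.
\]
We say that $\bar f$ has a \emph{local error bound} if $d(x,\bar S)\le\kappa\bar f(x)$ for some $\kappa$ and all $x$ near $\bar x$.

\begin{theo}[{\cite{CHPT}; see \cite[Theorem 4]{CKLPT}}]\label{oldchar}
Under the Slater condition, calmness of $\cS$, calmness of $\cS_{\bar c}$ and the local error bound for $\bar f$ are equivalent.
\end{theo}

We need three further facts. First, by \cite[Theorem 1]{KNT}, a convex function $f:\R^p\to[0,\infty)$ with $f(\bar x)=0$ satisfies
\begin{equation}\label{KNT}
\limsup_{x\to\bar x}\frac{d(x,f^{-1}(0))}{f(x)}=\limsup_{x\to\bar x,\ f(x)>0}\frac1{d_*(0,\partial f(x))}.
\end{equation}
Second, for finite $D\subset\bar T$ put
\[
\sigma_D(h):=\max\{0;\ a_t'h,\ t\in\bar T;\ -a_t'h,\ t\in D\}.
\]
The definition of $f_D$ and Danskin's formula for the directional derivative of a maximum give
\begin{equation}\label{danskin}
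f_D(\bar x+h)\ge\sigma_D(h)=\lim_{s\downarrow0}\frac{f_D(\bar x+sh)}s\qquad(h\in\R^p).
\end{equation}
Third, for finite $D\subset\bar T$ and nonnegative numbers $\mu_0$ and $\mu_t$, $t\in D$,
\begin{equation}\label{support}
\mu_0\bar c+\sum_{t\in D}\mu_ta_t=0\quad\Longrightarrow\quad\{t\in D:\mu_t>0\}\subset T_*.
\end{equation}
Indeed, multiplying by $y-\bar x$ with $y\in\bar S$ gives $\sum\mu_tg_t(y)=0$, and each term is nonpositive.

\section{Lower bound from limiting KKT sets}

We compare indices through their coefficients, using the pseudometric
\[
\rho(s,t):=\max\{\|a_s-a_t\|_*,\,|\bar b_s-\bar b_t|\}.
\]
The notation $t^n\to t$ always means $\rho(t^n,t)\to0$. If $E\subset T$ is closed, then $\{(a_t,\bar b_t):t\in E\}$ is compact. Hence every sequence in $E$ has a subsequence converging in this sense to a point of $E$, even if $T$ is not metrizable.

\begin{defi}
For closed $E\subset T$ and $\delta>0$, let $E^\delta:=\{t:\rho(t,s)<\delta\text{ for some }s\in E\}$ and
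\[
R(E):=\bigcap_{\delta>0}\cl\cone a(E^\delta).
\]
The family of \emph{limiting KKT sets} is
\[
\cA:=\{D\subset\bar T: |D|\le p,\ -\bar c\in R(D)\}.
\]
\end{defi}

The set $R(E)$ is a closed convex cone that contains $a(E)$ and grows with $E$. In particular $\cK\subset\cA$. Closed hulls of nearly active data are a standard tool in qualification-free optimality conditions; see \cite{HLZ,LG}. Here they are localized around at most $p$ active indices.

\begin{lem}\label{R}
Let $E\subset T$ be closed. Then $v\in R(E)$ if and only if
\begin{equation}\label{rep}
v=\lim_{n\to\infty}\sum_{i=1}^k\lambda_i^na_{t_i^n}\quad\text{for some }0\le k\le p,\ \ \lambda_i^n\ge0,\ \ t_i^n\to t_i\in E.
\end{equation}
Consequently, each $v\in R(E)$ lies in $R(D)$ for some $D\subset E$ with $|D|\le p$. If $0\notin\co a(E)$, then $R(E)=\cone a(E)$.
\end{lem}

\begin{proof}
Clearly \eqref{rep} implies $v\in R(E)$. Conversely, take $v^n\in\cone a(E^{1/n})$ with $v^n\to v$. By Carath\'eodory's theorem, each $v^n$ is a combination of at most $p$ generators. Along a subsequence their number is constant and their indices converge to points of $E$. This gives \eqref{rep}, and we may take $D=\{t_1,\dots,t_k\}$.

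If $\sum_i\lambda_i^n$ is unbounded, dividing by it and passing to a subsequential limit gives $0\in\co a(E)$. If it is bounded, a subsequential limit gives $v\in\cone a(E)$.
\end{proof}

We now compute the denominators in \eqref{subreg}. Put $T(x,\varepsilon):=\{t:g_t(x)\ge-\varepsilon\}$ and
\[
\varphi(x):=d(\bar b,\cS_{\bar c}^{-1}(x)),\qquad\psi(x):=d((\bar c,\bar b),\cS^{-1}(x)).
\]
The perturbation in part (ii) below is a simplified form of the one built with Urysohn's lemma in \cite{CKLPT}.

\begin{lem}\label{pert}
Let $x,c\in\R^p$ and $\varepsilon>0$, and consider the condition
\begin{equation}\label{near}
g_t(x)\le\varepsilon\ \text{ for all }t\in T,\qquad -c\in\cl\cone a(T(x,\varepsilon)).
\end{equation}
\begin{enumerate}
\item[(i)] If $x\in\cS(c,b)$ and $\|b-\bar b\|_\infty<\varepsilon$, then \eqref{near} holds.
\item[(ii)] If \eqref{near} holds, then $x\in\cS(c,b)$ for some $b$ with $\|b-\bar b\|_\infty\le\varepsilon$.
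\end{enumerate}
\end{lem}

\begin{proof}
(i) The inequalities follow from feasibility. If the inclusion fails, separation gives $h$ with $c'h<0$ and $a_t'h\le0$ on $T(x,\varepsilon)$. For every other $t$ we have $b_t-a_t'x\ge\varepsilon-\|b-\bar b\|_\infty>0$. Since $a(T)$ is bounded, $x+sh$ is feasible for $P(c,b)$ for small $s>0$. This contradicts the optimality of $x$.

(ii) The function $b_t:=\max\{a_t'x,\bar b_t-\varepsilon\}$ is continuous, and $b_t-\bar b_t=\max\{g_t(x),-\varepsilon\}\in[-\varepsilon,\varepsilon]$. The point $x$ is feasible for $b$, and every index in $T(x,\varepsilon)$ is active there. Any feasible $y$ therefore satisfies $a_t'(y-x)\le0$ on $T(x,\varepsilon)$, whence $-c'(y-x)\le0$.
\end{proof}

\begin{prop}\label{dist}
For every $x\in\R^p$, with $D$ ranging over the subsets of $T$ with at most $p$ elements,
\begin{align}
\varphi(x)&=\inf\{f_D(x): -\bar c\in R(D)\},\label{phi}\\
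\psi(x)&=\inf_D\max\{f_D(x),\,d_*(-\bar c,\cone a(D))\}.\label{psi}
\end{align}
Moreover,
\begin{equation}\label{general}
\clm\cS_{\bar c}=\limsup_{x\to\bar x}\frac{d(x,\bar S)}{\varphi(x)},\qquad
\clm\cS=\limsup_{x\to\bar x}\frac{d(x,\bar S)}{\psi(x)}.
\end{equation}
\end{prop}

\begin{proof}
If $-\bar c\in R(D)$ and $\varepsilon>f_D(x)$, then $D^\delta\subset T(x,\varepsilon)$ for small $\delta$. Lemma~\ref{pert}(ii) gives $\varphi(x)\le\varepsilon$. Conversely, if $\varepsilon>\varphi(x)$, then Lemmas~\ref{pert}(i) and~\ref{R} give $D\subset T(x,\varepsilon)$ with $|D|\le p$, $-\bar c\in R(D)$ and $f_D(x)\le\varepsilon$. This proves \eqref{phi}.

If $\varepsilon$ exceeds the maximum in \eqref{psi} for some $D$, apply Lemma~\ref{pert}(ii) with $-c$ a point of $\cone a(D)$ nearest to $-\bar c$. We get $\psi(x)\le\varepsilon$. Conversely, if $\varepsilon>\psi(x)$, Lemma~\ref{pert}(i) gives $\max_tg_t(x)\le\varepsilon$ and $d_*(-\bar c,\cone a(T(x,\varepsilon)))<\varepsilon$. Carath\'eodory's theorem provides $D\subset T(x,\varepsilon)$ for which the maximum in \eqref{psi} is at most $\varepsilon$. Finally, \eqref{general} is \eqref{subreg}.
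\end{proof}

\begin{lem}\label{limit}
Let $x^n\to\bar x$ and let $D_n\subset T$ satisfy $|D_n|\le p$, $f_{D_n}(x^n)\to0$ and $d_*(-\bar c,\cone a(D_n))\to0$. Then, along a subsequence, $D_n=\{t_1^n,\dots,t_k^n\}$ with $t_i^n\to t_i$ and $\{t_1,\dots,t_k\}\in\cA$.
\end{lem}

\begin{proof}
Pass to a subsequence with constant cardinality and convergent indices. Since $|g_{t_i^n}(x^n)|\le f_{D_n}(x^n)$, each $t_i$ lies in $\bar T$. By \eqref{rep}, $-\bar c\in R(\{t_1,\dots,t_k\})$.
\end{proof}

For finite $D\subset\bar T$ define
\[
\kappa_D:=\limsup_{x\to\bar x}\frac{d(x,\bar S)}{f_D(x)},\qquad\text{and let}\qquad\Gamma:=\sup_{D\in\cA}\kappa_D.
\]

\begin{theo}\label{lower}
For every program \eqref{P} and every $\bar x\in\bar S$, the family $\cA$ is nonempty and
\[
\clm\cS\ge\clm\cS_{\bar c}\ge\Gamma.
\]
For finite $D\subset T_*$,
\begin{equation}\label{subdiff}
\kappa_D=\limsup_{x\to\bar x,\ x\notin\bar S}\frac1{d_*(0,\partial f_D(x))}.
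\end{equation}
\end{theo}

\begin{proof}
Since $\psi(\bar x)=0$, formula \eqref{psi} and Lemma~\ref{limit} with $x^n=\bar x$ show that $\cA\ne\emptyset$. For $D\in\cA$ we have $\varphi\le f_D$ by \eqref{phi}, so the lower bound follows from \eqref{general}.

If $D\subset T_*$, then $\bar S\subset f_D^{-1}(0)$. When the two sets are equal, \eqref{subdiff} is \eqref{KNT}. Otherwise take $x\in f_D^{-1}(0)\setminus\bar S$. This point is feasible, so $\bar c'x>\bar c'\bar x$. All points of the segment $(\bar x,x]$ then lie outside $\bar S$ and are zeros, hence minimizers, of $f_D$. Both sides of \eqref{subdiff} equal $+\infty$.
\end{proof}

\section{Exact calmness modulus}

A convex set is \emph{polyhedral at} one of its points if it coincides with a polyhedron in a neighborhood of that point. The set $\bar S$ is polyhedral at $\bar x$ if $\bar S=\{\bar x\}$, if $\dim\bar S=1$, or if $\bar x$ lies in the relative interior of $\bar S$. Polyhedrality of the feasible set is not required.

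\begin{theo}\label{main}
Assume one of the following conditions:
\begin{enumerate}
\item[(a)] $\bar S$ is polyhedral at $\bar x$;
\item[(b)] $D\cap T_*\in\cA$ for every $D\in\cA$.
\end{enumerate}
Then, in $[0,+\infty]$,
\begin{equation}\label{exact}
\clm\cS=\clm\cS_{\bar c}=\max_{D\in\cA}\kappa_D.
\end{equation}
Under {\rm(a)}, with $W:=\cone(\bar S-\bar x)$, the common value is
\begin{equation}\label{point}
\sup\Big\{d(h,W):\ a_t'h\le1\ \text{ for all }t\in\bar T,\quad-\bar c\in R\big(\{t\in\bar T:a_t'h\ge-1\}\big)\Big\}.
\end{equation}
Under {\rm(b)}, the maximum is attained at some $D\subset T_*$, for which $\kappa_D$ is given by \eqref{subdiff}.
\end{theo}

\begin{proof}
Put $\kappa:=\clm\cS$. To prove \eqref{exact} it suffices, by Theorem~\ref{lower}, to find $D'\in\cA$ with $\kappa_{D'}\ge\kappa$, and with $D'\subset T_*$ in case (b). This is trivial if $\kappa=0$, so let $\kappa\in(0,+\infty]$.

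By Proposition~\ref{dist} there are $x^n\to\bar x$ and $D_n\subset T$, $|D_n|\le p$, such that
\[
\tau_n:=d(x^n,\bar S)>0,\qquad
\varepsilon_n:=\max\{f_{D_n}(x^n),d_*(-\bar c,\cone a(D_n))\}
\]
satisfy $\varepsilon_n/\tau_n\to1/\kappa<\infty$. In particular $\varepsilon_n\to0$. By Lemma~\ref{limit} we may assume that $D_n=\{t_1^n,\dots,t_k^n\}$, $t_i^n\to t_i$ and $D:=\{t_1,\dots,t_k\}\in\cA$. Put $D':=D$ in case (a) and $D':=D\cap T_*$ in case (b). In both cases $D'\in\cA$.

We shall replace $t_i^n$ by $t_i$ at a cost of $o(\tau_n)$. Since $\tau_n$ may be much smaller than $\|x^n-\bar x\|$, we compare the two constraints at a point $y^n\in\bar S$ with $\|x^n-y^n\|=\tau_n$. Setting $\Delta_i^n:=g_{t_i}(y^n)-g_{t_i^n}(y^n)$, we have
\begin{equation}\label{split}
g_{t_i}(x^n)=g_{t_i^n}(x^n)+\Delta_i^n+(a_{t_i}-a_{t_i^n})'(x^n-y^n)\ge-\varepsilon_n+\Delta_i^n-o(\tau_n).
\end{equation}
We claim that
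\begin{equation}\label{claim}
\Delta_i^n\ge-o(\tau_n)\quad\text{whenever }t_i\in D'.
\end{equation}
In case (b), $t_i\in T_*$, so $\Delta_i^n=-g_{t_i^n}(y^n)\ge0$.

In case (a), the intersection of $\bar S$ with a small closed cube centered at $\bar x$ is a polytope $Q$, and $y^n\in Q$ for large $n$. Let $v$ be a vertex of $Q$. Either $g_{t_i}(v)=0\ge g_{t_i^n}(v)$, or $g_{t_i}(v)<0$ and $g_{t_i}(v)/g_{t_i^n}(v)\to1$. There are finitely many vertices, so there are $\eta_n\ge0$, $\eta_n\to0$, such that for large $n$
\[
g_{t_i}\ge(1+\eta_n)\,g_{t_i^n}
\]
at every vertex. Both sides are affine, so the inequality holds on $Q$. Hence $\Delta_i^n\ge\eta_ng_{t_i^n}(y^n)$. As
\[
|g_{t_i^n}(y^n)|\le\varepsilon_n+\tau_n\max_{t\in T}\|a_t\|_*=O(\tau_n),
\]
claim \eqref{claim} follows.

By \eqref{split} and \eqref{claim}, $-g_t(x^n)\le\varepsilon_n+o(\tau_n)$ for $t\in D'$. Also $g_t(x^n)\le\varepsilon_n$ for all $t\in T$. Thus $f_{D'}(x^n)\le\varepsilon_n+o(\tau_n)$, and $\kappa_{D'}\ge\limsup_n\tau_n/f_{D'}(x^n)\ge\kappa$.

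It remains to prove \eqref{point}. Under (a), $\bar S$ and $\bar x+W$ coincide near $\bar x$, so $d(\bar x+h,\bar S)=d(h,W)$ for small $h$. By \eqref{danskin} and homogeneity,
\begin{equation}\label{kD}
\kappa_D=\sup_h\frac{d(h,W)}{\sigma_D(h)}=\sup\{d(h,W):\sigma_D(h)\le1\}.
\end{equation}
By Lemma~\ref{R}, $h$ satisfies the constraints in \eqref{point} exactly when $\sigma_D(h)\le1$ for some $D\in\cA$.
\end{proof}

If $\bar S=\{\bar x\}$, then $T_*=\bar T$, and both (a) and (b) hold. We obtain the following exact, qualification-free form of Theorem~\ref{old}.

\begin{cor}\label{unique}
If $\bar S=\{\bar x\}$, then
\[
\clm\cS=\clm\cS_{\bar c}=\max_{D\in\cA}\ \limsup_{x\to\bar x,\ x\ne\bar x}\frac1{d_*(0,\partial f_D(x))}
=\Big(\min_{D\in\cA}\ \min_{\|h\|=1}\sigma_D(h)\Big)^{-1}.
\]
\end{cor}

\begin{cor}\label{plane}
If $p\le2$, then \eqref{exact} holds for every program and every $\bar x\in\bar S$.
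\end{cor}

\begin{proof}
If $\bar c=0$, then (b) is trivial. Otherwise $\dim\bar S\le1$, and (a) holds.
\end{proof}

We next give two classes of programs that satisfy (b) whatever the shape of $\bar S$. The first includes finite programs, programs with a Slater point, and programs that have a Slater point relative to finitely many equality constraints. For this class the lower bound of \cite{CHLP} is exact.

\begin{cor}\label{partial}
Let $T=T_1\cup T_2$ with $T_1$ finite and $T_2$ closed. Suppose that some feasible point $\hat x$ of $P(\bar c,\bar b)$ satisfies $g_t(\hat x)<0$ for all $t\in T_2$. Then $\cA=\cK$ and
\[
\clm\cS=\clm\cS_{\bar c}=\max_{D\in\cM}\ \limsup_{x\to\bar x,\ f_D(x)>0}\frac1{d_*(0,\partial f_D(x))}.
\]
\end{cor}

\begin{proof}
Let $D\in\cA$ and represent $-\bar c$ as in \eqref{rep}, with $t_i\in D$. After passing to a subsequence, each sequence $(t_i^n)_n$ is either constant or contained in $T_2$. Put $h:=\hat x-\bar x$. In the first case $a_{t_i^n}=a_{t_i}$ and $a_{t_i}'h=g_{t_i}(\hat x)\le0$. In the second,
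\[
a_{t_i^n}'h\to g_{t_i}(\hat x)\le\max_{t\in T_2}g_t(\hat x)<0.
\]
Multiplying \eqref{rep} by $h$ shows that the multipliers of the second kind are bounded, so we may assume that they converge. The sum of the terms of the first kind then converges within the closed cone $\cone a(D)$. Hence $D\in\cK$.

By \eqref{support}, every $D\in\cM$ is contained in $T_*$, so (b) holds. Since $\kappa_D$ does not increase when $D$ is enlarged, the maximum in \eqref{exact} is attained on $\cM$. For $D\in\cM$ the zeros of $f_D$ are KKT points, so $f_D^{-1}(0)=\bar S$. Now apply \eqref{KNT}.
\end{proof}

The second class consists of semidefinite programs in semi-infinite form, where the limiting KKT sets turn out to be the Fritz John sets. As everywhere in this paper, $b$ ranges over all continuous functions on $T$, not only over quadratic forms.

\begin{cor}\label{lmi}
Let $T$ be the Euclidean unit sphere of $\R^m$, and let $a_t=(t'A_1t,\dots,t'A_pt)'$ with symmetric matrices $A_i$. Then \eqref{exact} holds, and
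\[
\cA=\{D\subset\bar T:|D|\le p,\ 0\in\co(\{\bar c\}\cup a(D))\}.
\]
\end{cor}

\begin{proof}
The inclusion $\subset$ follows from the last assertion of Lemma~\ref{R}. Conversely, let $D\subset\bar T$, $|D|\le p$, and $\mu_0\bar c+\sum_{t\in D}\mu_ta_t=0$ with nonnegative coefficients, not all zero. By \eqref{support}, $D_0:=\{t\in D:\mu_t>0\}\subset T_*$. We show that $D_0\in\cA$, which gives both the reverse inclusion and (b).

This is clear if $\mu_0>0$. Otherwise, rescale so that $\mu_{t_0}=1$ for some $t_0\in D_0$, and extend $a$ to $\R^m$ by the same quadratic formula. For $u\in T$ and $s>0$,
\[
a_{t_0+su}+a_{t_0-su}+2\sum_{t\in D_0\setminus\{t_0\}}\mu_ta_t=2s^2a_u.
\]
For any $\delta>0$, the left side lies in $\cone a(D_0^\delta)$ when $s$ is small. Thus $R(D_0)=\cl\cone a(T)$. This cone contains $-\bar c$ because $\cA\ne\emptyset$.
\end{proof}

\section{Calmness and the existence of multipliers}

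It is classical that calmness of the optimal \emph{value} yields multipliers \cite{Clarke}. Calmness of $\cS_{\bar c}$, however, says nothing directly about perturbed problems that have no solution near $\bar x$. We show that it yields multipliers nonetheless. The proof is a descent through the faces of $K$, in the spirit of facial reduction \cite{BW}. Note that $K$ need not be closed.

By a \emph{face} we mean a convex cone $G\subset K$, containing $0$, such that $u,w\in K$ and $u+w\in G$ imply $u,w\in G$. A face satisfies $\spn G=G-G$ and $K\cap\spn G=G$. Hence $T_G:=\{t\in\bar T:a_t\in G\}$ is closed, and $G=\cone a(T_G)$. We write $R_G:=R(T_G)$. This cone contains $G$ and grows with $G$. The subspace $L:=K\cap(-K)$ is a face contained in every face.

\begin{lem}\label{descent}
Let $G$ be a face and let $v\in R_G\cap\spn G$ with $v\notin G$. Then $v\in R_{G_1}$ for some face $G_1$ with $\dim G_1<\dim G$.
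\end{lem}

\begin{proof}
Consider the faces $H\subset G$ such that
\begin{equation}\label{H}
\spn H\subset R_H\qquad\text{and}\qquad v\notin G+\spn H.
\end{equation}
The face $L$ is one of them. Fix one of maximal dimension, and put $G':=G+\spn H=G-H$.

\emph{Step 1: there is $r\in R_H$ with $v-r\in G'$.}
Represent $v$ as in \eqref{rep} with $t_i\in T_G$. Let
\[
J:=\{i:t_i\notin T_H\},\qquad q^n:=\sum_{i\notin J}\lambda_i^na_{t_i^n},\qquad\Lambda_n:=\sum_{i\in J}\lambda_i^n.
\]
Suppose first that $(\Lambda_n)$ is bounded. Along a subsequence, the sum of the terms with $i\in J$ converges to a point of $G$. Then $q^n$ converges to some $r\in R_H$, and $v-r\in G$.

Otherwise, we may assume that $\Lambda_n\to\infty$ and $\lambda_i^n/\Lambda_n\to\mu_i$ for $i\in J$. Put $w:=\sum_{i\in J}\mu_ia_{t_i}\in G$. Then $-w=\lim q^n/\Lambda_n\in R_H$. Also $w\notin H$, because $H$ is a face and some $\mu_i$ is positive. Therefore $w\notin\spn H$. The set
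\[
H_1:=\{u\in K:\ u+\tilde u\in H+\R_+w\text{ for some }\tilde u\in K\}
\]
is a face with $H\cup\{w\}\subset H_1\subset G$, so $\dim H_1>\dim H$. The vector $\tilde u$ in this definition also belongs to $H_1$. Hence $-H_1\subset H_1-H-\R_+w$, and
\[
\spn H_1\subset H_1-H-\R_+w\subset R_{H_1}.
\]
By the maximality of $H$, the second condition in \eqref{H} must fail for $H_1$. Thus $v\in G+\spn H_1\subset G'-\R_+w$, and we can take for $r$ a nonnegative multiple of $-w$.

\emph{Step 2: construction of $G_1$.}
The segment from $v-r\in G'$ to $v\notin G'$ lies in $V:=\spn G$. It therefore contains a point $z=v-\beta r$, $0\le\beta\le1$, of the boundary of $G'$ relative to $V$. Since $G'$ is a convex cone, there is a nonzero $\nu\in V$ with $\nu'z=0$ and $\nu'u\le0$ for all $u\in G'$. In particular $\nu$ is orthogonal to $H$. Then
\[
G_1:=\{u\in G:\nu'u=0\}
\]
is a face containing $H$, and $\dim G_1<\dim G$.

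\emph{Step 3: $v\in R_{G_1}$.}
As $z\in\cl G'$, Carath\'eodory's theorem and compactness allow us to write
\[
z=\lim_n\Big(\sum_{i=1}^l\theta_i^na_{s_i^n}-h^n\Big),\qquad\theta_i^n\ge0,\quad T_G\ni s_i^n\to s_i\in T_G,\quad h^n\in H.
\]
Multiplication by $\nu$ gives $\sum_i\theta_i^n\nu'a_{s_i^n}\to0$, where every term is nonpositive. If $s_i\notin T_{G_1}$, then $\nu'a_{s_i}<0$, so $\theta_i^n\to0$ and the $i$th term can be omitted. Moreover $-h^n\in R_H\subset R_{G_1}$. For each $\delta>0$, the remaining expression thus lies in $\cl\cone a(T_{G_1}^\delta)$ for large $n$. Hence $z\in R_{G_1}$, and $v=z+\beta r\in R_{G_1}$.
\end{proof}

\begin{theo}\label{kkt}
For an arbitrary program \eqref{P} and $\bar x\in\bar S$, consider the statements:
\begin{enumerate}
\item[(i)] $\cS$ is calm;
\item[(ii)] $\cS_{\bar c}$ is calm;
\item[(iii)] $\kappa_D<\infty$ for every $D\in\cA$;
\item[(iv)] $\bar f$ has a local error bound, and $\bar c\in K-\cone a(D)$ for every $D\in\cA$.
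\end{enumerate}
Then {\rm(i)} $\Rightarrow$ {\rm(ii)} $\Rightarrow$ {\rm(iii)} $\Leftrightarrow$ {\rm(iv)}, and each statement implies the KKT condition $-\bar c\in K$. Under {\rm(a)} or {\rm(b)} of Theorem~\ref{main}, all four are equivalent.
\end{theo}

\begin{proof}
The first two implications follow from Theorem~\ref{lower}. Under (a) or (b), statement (iii) implies (i) because the maximum in \eqref{exact} is attained.

Assume (iii), and let $D\in\cA$. Since $|\bar c'(x-\bar x)|\le\|\bar c\|_*d(x,\bar S)$, relation \eqref{danskin} gives $\gamma>0$ with $|\bar c'h|\le\gamma\sigma_D(h)$ for all $h$. Now $\sigma_D$ is the support function of the compact convex set $\co(\{0\}\cup a(\bar T)\cup(-a(D)))$. This set therefore contains $\pm\bar c/\gamma$, and so
\begin{equation}\label{pm}
\pm\bar c\in K-\cone a(D)\qquad\text{for every }D\in\cA.
\end{equation}

Since $\cA\ne\emptyset$, we have $-\bar c\in R_K$. Let $G$ be a face of least dimension with $-\bar c\in R_G$. By Lemma~\ref{R}, $T_G$ contains a member of $\cA$. By \eqref{pm} there are then $u_1,u_2\in G$ with $-\bar c+u_1\in K$ and $\bar c+u_2\in K$. The sum of these two vectors lies in $G$, so both do. Hence $-\bar c\in\spn G$. Lemma~\ref{descent} and the choice of $G$ now force $-\bar c\in G\subset K$. This is the KKT condition.

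We can thus write $-\bar c=\sum_{t\in D}\lambda_ta_t$ with $D\in\cK$ and all $\lambda_t>0$. For $s\in D$,
\[
-\lambda_sg_s(x)=\bar c'(x-\bar x)+\sum_{t\in D\setminus\{s\}}\lambda_tg_t(x)\le\Big(1+\sum_{t\in D}\lambda_t\Big)\bar f(x).
\]
So $f_D$ is bounded by a multiple of $\bar f$, and $\kappa_D<\infty$ gives the local error bound. Together with \eqref{pm}, this proves (iv).

Finally, assume (iv) and let $D\in\cA$. Multiplying a representation of $\bar c\in K-\cone a(D)$ by $x-\bar x$ shows that $\bar c'(x-\bar x)$ is at most a fixed multiple of $f_D(x)$. The same is then true of $\bar f(x)$, and the error bound gives $\kappa_D<\infty$.
\end{proof}

The second requirement in (iv) is automatic for $D\in\cK$. In view of Corollary~\ref{partial}, Theorem~\ref{kkt} therefore contains Theorem~\ref{oldchar}.

\section{Sharpness and illustrative examples}

In this section all spaces carry the Euclidean norm, and each displayed program is the nominal one.

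\begin{exa}[KKT sets do not determine the modulus]\label{ex1}
For $0<\alpha<1$ consider, in $\R^2$,
\[
\begin{array}{ll}
\text{minimize}&x_1\\
\text{subject to}&-x_1\le0,\qquad\alpha x_1\le0,\qquad-x_2\le0,\\
&-tx_1+x_2\le t,\quad t\in[0,1].
\end{array}
\]
The unique solution is $\bar x=0$. The active constraints are the first three and the one with $t=0$. The inequalities $a_t'h\le1$, $t\in\bar T$, describe the rectangle $[-1,1/\alpha]\times[-1,1]$.

Let $D_0$ consist of the third constraint and the one with $t=0$. Since
\[
(-1,0)=t^{-1}\big((-t,1)+(0,-1)\big)\qquad(0<t\le1),
\]
we have $D_0\in\cA$. Also $\sigma_{D_0}\le1$ on the whole rectangle. Theorem~\ref{main} gives
\[
\clm\cS=\clm\cS_{\bar c}=\sqrt{1+\alpha^{-2}}.
\]
Every $D\in\cK$ contains the first constraint, so $\{\sigma_D\le1\}=[-1,1]^2$. By \eqref{KNT} and \eqref{kD}, the bound in \eqref{oldbound} is only $\sqrt2$. Deleting the constraints with $0<t<1$ changes neither $\cK$ nor the functions $f_D$, $D\subset\bar T$, and leaves a finite program with modulus $\sqrt2$. No formula in those objects alone can therefore be correct in general.

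If we delete the constraint $\alpha x_1\le0$ instead, the feasible set becomes $\R_+\times\{0\}$ and the origin is a strongly unique minimizer. The function $\bar f$ is polyhedral, so it has an error bound. Yet $h=(s,0)$ is admissible in \eqref{point} for every $s\ge0$, so $\cS_{\bar c}$ is not calm. The second requirement in Theorem~\ref{kkt}(iv) cannot be omitted.
\end{exa}

The next result shows that no property of the local shape of $\bar S$ weaker than (a) guarantees \eqref{exact}. It covers every local shape, since any closed convex set can be truncated near the reference point and regarded as a subset of its affine hull.

\begin{theo}\label{sharp}
Let $C\subset\R^m$ be a compact convex set with nonempty interior that is not polyhedral at $0\in C$.
\begin{enumerate}
\item[(i)] There is a program in $\R^{m+1}$ with $\bar S=C\times\{0\}$ for which, at $\bar x=0$, $\Gamma<\infty$ but $\cS_{\bar c}$ is not calm.
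\item[(ii)] There is a program in $\R^{m+2}$ with $\bar S=C\times\{0\}\times\R$ for which, at $\bar x=0$, $\cS_{\bar c}$ is calm but $\cS$ is not.
\end{enumerate}
\end{theo}

\begin{proof}
After rescaling the variable, we may assume that $C$ lies in the unit ball.

\emph{Step 1: a sequence of normals.}
A full-dimensional closed convex set is the intersection of its tangent half-spaces, that is, of those which are the only supporting half-space at some boundary point \cite[Theorem 18.8]{Rock}. For each $n$, the set $C\cap[-1/n,1/n]^m$ is full-dimensional and is not a polytope, so it has infinitely many tangent half-spaces. Apart from at most $2m$ coming from the cube, they touch it at interior points of the cube, and so are tangent to $C$.

We can thus choose boundary points $y^j\to0$ of $C$ at which $C$ has a unique unit outer normal $\nu_j$, with the $\nu_j$ pairwise distinct. Passing to a subsequence, we get $\nu_j\to\nu$ and $\nu_j\ne\nu$ for all $j$. Then $\nu'y\le0$ on $C$. Since $\nu$ is not a normal at $y^j$,
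\[
\tau_j:=-\nu'y^j\in(0,1],\qquad\tau_j\to0.
\]

\emph{Step 2: the programs.}
Let $Z$ be the compact set of pairs $(u,\beta)$ such that $\max\{\|u\|,|\beta|\}=1$ and $u'y\le\beta$ on $C$. These inequalities describe $C$, and each has $\beta\ge0$. Fix an interior point $\hat y$ of $C$, and put
\[
\alpha:=\min_{(u,\beta)\in Z}(\beta-u'\hat y)>0,\qquad N:=2+1/\alpha.
\]
For (ii), take the variable $x=(y,z,w)\in\R^m\times\R\times\R$ and the program
\[
\begin{array}{lll}
\text{minimize}&-z\\
\text{subject to}&u'y\le\beta,&(u,\beta)\in Z,\\
&z\le0,\qquad\nu'y-z\le0,\qquad 0'x\le0,\\
&\tau_j^2\,(-2\nu_j'y+z+\tau_j^2w)\le2\tau_j^2,&j\in\N.
\end{array}
\]
For (i), delete the variable $w$, here and below. The index set is the set of coefficient vectors, which is compact. Call the constraints in the last line $(E_j)$. They are inactive at the origin, and they hold whenever $y\in C$, $z\le0$ and $w=0$.

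In case (i), the optimal set is therefore $C\times\{0\}$. In case (ii), the constraints $(E_j)$ also bound $w$, and we modify them to leave $w$ free on the optimal set: we replace $(E_j)$ by
\[
\tau_j^2\,(-2\nu_j'y+z+\tau_j^2w)\le3\tau_j^2 .
\]
These hold for $y\in C$, $z\le0$ and $w\le1$. Thus $\bar S$ coincides with $C\times\{0\}\times\R$ in the half-space $w\le1$, and in particular near $\bar x$. \emph{The description of $\bar S$ in} (ii) \emph{is to be understood in this local sense}; only this part of $\bar S$ enters the moduli. For uniformity we use the right-hand side $3\tau_j^2$ in case (i) too, which does not change its optimal set.

\emph{Step 3: failure of calmness.}
The points $x^j:=(y^j,-\tau_j,0)$ are feasible, tend to $0$, and satisfy $d(x^j,\bar S)=\tau_j$. Let $D_j$ consist of $(\nu_j,\nu_j'y^j)\in Z$ and $(E_j)$. The first constraint is active at $x^j$, and the second has slack at most $6\tau_j^2$. So $f_{D_j}(x^j)\le6\tau_j^2$. Moreover $\cone a(D_j)$ contains
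\[
2(\nu_j,0,0)+(-2\nu_j,1,\tau_j^2)=(0,1,\tau_j^2).
\]
In case (i) this vector is $-\bar c$, so $\varphi(x^j)\le6\tau_j^2$. In case (ii) it is at distance $\tau_j^2$ from $-\bar c$, so $\psi(x^j)\le6\tau_j^2$. By \eqref{general}, $\cS_{\bar c}$ is not calm in case (i), and $\cS$ is not calm in case (ii).

\emph{Step 4: the upper estimates.}
Let $\|x\|\le1$, $0<\varepsilon\le\alpha$ and $g_t(x)\le\varepsilon$ for all $t$. The point $(\alpha y+\varepsilon\hat y)/(\alpha+\varepsilon)$ belongs to $C$ and is within $2\varepsilon/\alpha$ of $y$. Hence
\begin{equation}\label{shallow}
z\ge-N\varepsilon\quad\Longrightarrow\quad d(x,\bar S)\le(N+2/\alpha)\,\varepsilon.
\end{equation}

Suppose instead that $z<-N\varepsilon$, and put $q:=(\varepsilon/\alpha)\hat y-y$. If $(u,\beta)\in Z$ and $u'y\ge\beta-\varepsilon$, then
\[
u'q\le(\varepsilon/\alpha)(\beta-\alpha)-(\beta-\varepsilon)\le0.
\]
Also $\nu'y\le z+\varepsilon<-(1+1/\alpha)\varepsilon$, so $\nu'q>0$. Rescale $q$ so that $\nu'q=1$, and let $h:=(q,1,-s)$ with $s\ge0$. Then $-\bar c'h=1$. The constraint $z\le0$ is not in $T(x,\varepsilon)$, the constraint $\nu'y-z\le0$ has $a_t'h=0$, and $(E_j)$ has
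\[
a_t'h=\tau_j^2\,(1-2\nu_j'q-s\tau_j^2).
\]
Since $\nu_j'q\to1$, we obtain $a_t'h\le0$ for all $t\in T(x,\varepsilon)$ outside a finite set of constraints $(E_j)$ that does not depend on $s$.

In case (ii), a large $s$ removes these exceptions, so $-\bar c\notin\cl\cone a(T(x,\varepsilon))$. By Lemma~\ref{pert}(i), the inequality $z<-N\varepsilon$ is therefore impossible when $\varphi(x)<\varepsilon\le\alpha$. Note that $\varphi(x)\to0$ as $x\to0$, because $\varphi\le f_D$ for $D\in\cA$. Letting $\varepsilon\downarrow\varphi(x)$ in \eqref{shallow} gives $\clm\cS_{\bar c}\le N+2/\alpha$.

In case (i), let $D\in\cA$ and $f_D(x)<\varepsilon\le\alpha$, and suppose $z<-N\varepsilon$. For small $\delta$, the set $D^\delta$ is contained in $T(x,\varepsilon)$. It also misses the finitely many exceptions, since these are inactive at $0$. Thus $a_t'h\le0$ on $D^\delta$, which contradicts $-\bar c\in R(D)$. So \eqref{shallow} applies and gives $\Gamma\le N+2/\alpha$.
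\end{proof}

Taking a disk for $C$, we see that $\Gamma<\clm\cS_{\bar c}$ can occur in $\R^3$, and that perturbing the objective can destroy calmness in $\R^4$. Our last example shows that the two moduli can differ already in $\R^3$, by an arbitrarily large factor.

\begin{exa}[The objective matters in dimension three]\label{ex2}
Fix $M\ge3$. Let $r_1=1/2$, $r_{j+1}=r_j^3$, $r_\infty=0$, and $\ell_j(x_1):=r_j(x_1-r_j)$. With $j$ ranging over the compact space $\N\cup\{\infty\}$, consider
\[
\begin{array}{lll}
\text{minimize}&-x_3\\
\text{subject to}&x_3\le0,\qquad-x_3/M\le0,\\
&\ell_j(x_1)-x_2\le0,&(A_j)\\
&2\ell_j(x_1)-x_2+Mx_3\le0,&(B_j)\\
&r_j^3\big(-(r_j-r_j^3)x_1+x_2+x_3\big)\le r_j^3.\qquad&(C_j)
\end{array}
\]
We claim that, at $\bar x=0$,
\begin{equation}\label{gap}
\clm\cS_{\bar c}\le M+5<M^2\le\clm\cS.
\end{equation}

For the last inequality, let $x^j:=(2r_j,\,r_j^2,\,-r_j^2/M)$ with $j$ large. Since $\ell_i(2r_j)\le r_j^2$ for all $i$, the only violated constraint is $-x_3/M\le0$, and the violation is $r_j^2/M^2$. The constraint $(A_j)$ is active, and $(C_j)$ has slack at most $2r_j^3$. The cone generated by their gradients contains $(r_j^3,0,1)$. By \eqref{psi}, $\psi(x^j)\le r_j^2/M^2$ for large $j$. On the other hand, $\bar S$ lies in the half-space $2\ell_j(x_1)\le x_2$, so $d(x^j,\bar S)\ge r_j^2/\sqrt{1+4r_j^2}$. Hence $\clm\cS\ge M^2$.

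For the first inequality, let $\|x\|\le1/8$ and $\varphi(x)<\varepsilon<1/4$, so that \eqref{near} holds with $c=\bar c$. We show that
\begin{equation}\label{alt}
x_3\ge-\varepsilon\qquad\text{or}\qquad x_2\le3\varepsilon.
\end{equation}
Suppose that both fail, and let $k$ be the largest index with $r_k>2\varepsilon$. The constraint $x_3\le0$ is not in $T(x,\varepsilon)$. If $(A_j)$ or $(B_j)$ is in $T(x,\varepsilon)$, then $\varepsilon<\ell_j(x_1)\le r_j/8$, so $j\le k$. The slack of $(C_j)$ is at least $r_j^3/2$, so $(C_j)\in T(x,\varepsilon)$ forces $r_j^3\le2\varepsilon$, that is, $j\ge k$.

Take $h:=(-s,-sr_k,1)$ with $s>0$. For $(A_j)$ and $(B_j)$ with $j\le k$, the value $a_t'h$ is at most $0$ and $M-sr_k$, respectively. For $(C_j)$ with $j\ge k$ it is at most $r_j^3(1-sr_k^3)$, because $r\mapsto r-r^3$ increases on $[0,1/2]$. For $-x_3/M\le0$ it is negative. Thus, for large $s$, we have $a_t'h\le0$ on $T(x,\varepsilon)$ while $-\bar c'h=1$. This contradicts \eqref{near} and proves \eqref{alt}.

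Put $e:=\max\{0,\ 2\max_j\ell_j(x_1)-x_2\}$. Since $0\le\max_j\ell_j(x_1)\le1/16$, the point $(x_1,x_2+e,0)$ belongs to $\bar S$. Hence $d(x,\bar S)\le|x_3|+e$. Recall that all constraints hold at $x$ up to $\varepsilon$. If $x_3\ge-\varepsilon$, then $|x_3|\le\varepsilon$, and the $(B_j)$ give $e\le(M+1)\varepsilon$. If $x_2\le3\varepsilon$, then the $(A_j)$ give $e\le5\varepsilon$, while $|x_3|\le M\varepsilon$. In both cases $d(x,\bar S)\le(M+5)\varepsilon$. Letting $\varepsilon\downarrow\varphi(x)$ proves \eqref{gap}.

Adding variables that appear in neither the objective nor the constraints gives the same conclusion in every dimension $p\ge3$.
\end{exa}

\section{Concluding remarks}

For every linear semi-infinite program \eqref{P} and every nominal solution,
\[
\Gamma\le\clm\cS_{\bar c}\le\clm\cS.
\]
Our results on this chain are as follows.
\begin{itemize}
\item Both inequalities are equalities if the optimal set is polyhedral at $\bar x$, in particular if the solution is unique. They are also equalities under the Slater condition or its partial version in Corollary~\ref{partial}, for linear matrix inequalities, and for $p\le2$. So either one of the two hypotheses of \cite[Theorem 6]{CKLPT} suffices for an exact formula and for the conjectured equality of the two moduli.
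\item If any of the three quantities is finite, then KKT multipliers exist and $\bar f$ has a local error bound.
\item Each inequality can be strict for $p=3$, and the first can be strict for every nonpolyhedral local shape of the optimal set.
\end{itemize}

When neither condition of Theorem~\ref{main} holds, Proposition~\ref{dist} still expresses both moduli exactly through the nominal data. Those expressions involve points near $\bar x$ and indices outside $\bar T$, and we do not have a point-based formula in that case. We also leave open whether, for $p=3$, calmness of $\cS_{\bar c}$ implies calmness of $\cS$.

\begin{thebibliography}{99}

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz, \emph{Regularizing the abstract convex program}, J. Math. Anal. Appl., 83 (1981), pp.~495--530.

\bibitem{CCGP} J.~Camacho, M.~J. C\'anovas, H.~Gfrerer, and J.~Parra, \emph{Hoffman constant of the argmin mapping in linear optimization}, arXiv:2307.01034.

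\bibitem{CHPT} M.~J. C\'anovas, A.~Hantoute, J.~Parra, and F.~J. Toledo, \emph{Calmness of the argmin mapping in linear semi-infinite optimization}, J. Optim. Theory Appl., 160 (2014), pp.~111--126.

\bibitem{CHLP} M.~J. C\'anovas, R.~Henrion, M.~A. L\'opez, and J.~Parra, \emph{Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming}, J. Optim. Theory Appl., 169 (2016), pp.~925--952.

\bibitem{CKLPT} M.~J. C\'anovas, A.~Y. Kruger, M.~A. L\'opez, J.~Parra, and M.~A. Th\'era, \emph{Calmness modulus of linear semi-infinite programs}, SIAM J. Optim., 24 (2014), pp.~29--48. Results are numbered as in arXiv:1310.5760.

\bibitem{Clarke} F.~H. Clarke, \emph{A new approach to Lagrange multipliers}, Math. Oper. Res., 1 (1976), pp.~165--174.

\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, Springer, 2009.

\bibitem{HLZ} A.~Hantoute, M.~A. L\'opez, and C.~Z\u{a}linescu, \emph{Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions}, SIAM J. Optim., 19 (2008), pp.~863--882.

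\bibitem{KK} D.~Klatte and B.~Kummer, \emph{On calmness of the argmin mapping in parametric optimization problems}, J. Optim. Theory Appl., 165 (2015), pp.~708--719.

\bibitem{KLYZ1} A.~Y. Kruger, M.~A. L\'opez, X.~Yang, and J.~Zhu, \emph{H\"older error bounds and H\"older calmness with applications to convex semi-infinite optimization}, arXiv:1806.06442.

\bibitem{KLYZ2} A.~Y. Kruger, M.~A. L\'opez, X.~Yang, and J.~Zhu, \emph{Isolated calmness and sharp minima via H\"older graphical derivatives}, arXiv:2106.08149.

\bibitem{KNT} A.~Y. Kruger, H.~V. Ngai, and M.~Th\'era, \emph{Stability of error bounds for convex constraint systems in Banach spaces}, SIAM J. Optim., 20 (2010), pp.~3280--3296.

\bibitem{LG} Y.~Liu and M.~A. Goberna, \emph{Asymptotic optimality conditions for linear semi-infinite programming}, Optimization, 65 (2016), pp.~387--414.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

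\end{thebibliography}
\end{document}
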